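# Linear Sketches Compete with Clairvoyant Compression in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear compressors are convenient in distributed training because their outputs can be added and subtracted. We ask how much accuracy this convenience costs. Our benchmark sees all local updates in advance and delivers to each node, in each round, the best $B$-bit message from a given codebook, decoded additively with optional momentum. We prove that $O(B/\varepsilon^4)$ data-independent, real-valued linear measurements per round achieve $1+\varepsilon$ times its consensus error on the same updates, plus a latency term that does not depend on compression. This decoder takes exponential time. Against clairvoyant rank-$k$ corrections of $p\times q$ models, a polynomial-time decoder achieves a constant ratio with $O(k(p+q)\log(2\min(p,q)/k))$ measurements per round. Both results hold on every connected network, using a spanning tree, and for adaptively generated updates such as those of SGD. In contrast, gossip that applies an exact SVD or freshly started power iteration to model differences has an unbounded ratio at every fixed rank.

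## 1 Introduction

In decentralized training, each node updates its own copy of a model and communicates to keep the copies close. When bandwidth is scarce, the designer must choose what to send. Quantizers, sparsifiers and low-rank approximations each suit different data, and each comes with choices to tune.

Vogels, Karimireddy and Jaggi (2020) proposed to rely on linear operations. Their method, PowerGossip, approximates the difference between two models although neither node knows that difference. In their experiments it performs about as well as tuned nonlinear compressors. Their theory covers only random projections, through a worst-case contraction factor. It leaves open whether linear compression can really match the alternatives, or whether some update sequences require an encoder that inspects the data.

We answer this question by comparing protocols on each individual update sequence. The competitor knows the updates of all nodes, including future ones, and suffers no delay. It is limited only in what a node can receive per round. Our encoder is a random linear map chosen before training, and its output has the same size in every round.

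- **Linear sketches match any codebook (Theorem 1).** Fix a $B$-bit codebook whose entries are added to the model, possibly through a momentum buffer. With $O(B/\varepsilon^4)$ real measurements per round, our consensus error is at most $1+\varepsilon$ times the clairvoyant optimum, plus a latency term. The overhead is independent of the dimension and the horizon. The decoder takes exponential time.
- **Low-rank corrections can be matched efficiently (Theorem 2).** Against real rank-$k$ corrections, we obtain a constant ratio in polynomial time, with a logarithmic bandwidth overhead and the same latency term.
- **Standard low-rank gossip has no such guarantee (Theorem 3).** With an exact SVD, or any number of freshly started power iterations, it can be polynomially worse than sending nothing.

For SGD, the compression term in the convergence bound therefore becomes the best error achievable in hindsight on the gradients of the run (Theorem 4). All comparisons use the same updates. We do not compare with the different gradients that a competitor would generate in its own run.

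## 2 Related work

**Communication compression in distributed learning.** Error feedback (Karimireddy et al., 2019) and Choco-SGD (Koloskova et al., 2019, 2020) support general contractive compressors. Linear methods include count sketches (Ivkin et al., 2019), PowerSGD (Vogels et al., 2019) and PowerGossip. Xie et al. (2025) show that PowerSGD's warm start can lock onto a wrong subspace. Optimal or nearly optimal worst-case rates are known in several models (Huang et al., 2022; Tyurin, 2026; Yang et al., 2026), and Flynn et al. (2024) give problem-dependent rates for random linear compression. These results do not compare a compressor with the best one for a given sequence.

Closest in aim are Sahu et al. (2021), who propose minimizing the total compression error over training. They regard the problem with error feedback as intractable and solve a version in which the vectors to be compressed are fixed. We keep the dependence between rounds. Our budget is per round, whereas theirs is a total.

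**Sketching and online coding.** For a single vector, our guarantee is instance-optimal compressed sensing (Cohen et al., 2009). Jalali and Maleki (2016) turn general codes into decoders for Gaussian measurements. Clarkson and Woodruff (2009) and Tropp et al. (2017) give the low-rank sketches that we use. These one-shot results do not control errors that accumulate over time.

Limited-delay coding of individual sequences (Linder and Lugosi, 2001; Weissman and Merhav, 2002) gives additive regret against restricted classes of codes. Online tracking (Yi and Zhang, 2012) counts messages at a prescribed accuracy. In both, the encoder sees the target, which no node does here. Schulman and Srivastava (2017) study causal linear codes against channel noise.

**Techniques.** Our first decoder uses multiplicative weights (Littlestone and Warmuth, 1994) with restarts (Hazan and Seshadhri, 2009). Its analysis is a good-$\lambda$ argument in the style of Burkholder and Gundy (1970). The second decoder builds on multiscale pyramids (Burt and Adelson, 1983). Aggregation over a tree follows RelaySum (Vogels et al., 2021), and decoding against local side information goes back to Wyner and Ziv (1976).

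## 3 Decentralized learning as tracking

The $n$ nodes of a connected graph start from a common model $X^0\in\mathbb R^{p\times q}$. Let $d=\min(p,q)$. Unmarked matrix norms are Frobenius norms. In round $t=1,\dots,T$, node $i$ computes a local update $G_i^t$. Write
$$
U_i^t=\sum_{s\le t}G_i^s,\qquad \bar U^t=\frac1n\sum_iU_i^t,\qquad \bar X^t=X^0+\bar U^t .
$$
With instant, exact averaging of these updates, every node would hold $\bar X^t$. Node $i$ already knows $X^0+U_i^t$, so it must track
$$
S_i^t=\bar U^t-U_i^t .
$$
Updates, targets and their estimates are zero at times $t\le0$. We measure errors by
$$
\|V\|_{\rm rms}^2=\frac1{nT}\sum_{i,t}\mathbb E\|V_i^t\|^2,\qquad \mathrm{Err}=\|X_i^t-\bar X^t\|_{\rm rms}.
$$
For protocols that preserve the average of the models, Err is the usual consensus distance. For others it is an upper bound on that distance.

**Benchmarks.** A competing protocol holds models $X^0+U_i^t+Y_i^t$, where $Y_i^t$ is the total correction applied so far. We consider two classes of correction paths.

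A *$B$-bit format*, with $B\ge1$, consists of arbitrary fixed maps $c_t:\{0,1\}^B\to\mathbb R^{p\times q}$ and a momentum $\beta\in[0,1]$. We set $c_t=0$ for $t\le0$. The paths of the format are
$$
V^t=\beta V^{t-1}+c_t(\mu_t),\qquad Y^t=Y^{t-1}+V^t, \tag{1}
$$
started from zero, for arbitrary messages $\mu_t$. Each node may have its own format, which it knows.

A *rank-$k$ path*, with $1\le k\le d$, starts from zero and satisfies $\operatorname{rank}(Y^t-Y^{t-1})\le k$. Its entries are arbitrary real numbers.

For either class, define
$$
\mathrm{OPT}^2=\mathbb E\min_{Y_1,\dots,Y_n}\frac1{nT}\sum_{i,t}\|Y_i^t-S_i^t\|^2 .
$$
We write $\mathrm{OPT}_{\rm fmt}$ and $\mathrm{OPT}_k$ for the two cases. The minimum is inside the expectation, so the paths are chosen after the entire run.

**Examples.** On a graph of maximum degree $\Delta$, rank-one PowerGossip produces rank-$\Delta$ paths, whatever its mixing weights and projection vectors. If its factors are stored in finite precision, it is also a format with $\beta=0$. In Choco-SGD, the correction applied in a round differs from the previous one by a linear combination of at most $\Delta+1$ compressed messages. With fixed-length messages this is a format with $\beta=1$. Appending the consensus stepsize to $\mu_t$ covers all its finite-precision values at once.

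## 4 Algorithm

A *linear tracker* of size $m$ has two parts. Its encoder is a sequence of random linear maps $\mathcal A_t$, drawn without looking at the data, that send $(S^1,\dots,S^t)$ to $\mathbb R^m$. Its decoder computes an estimate $Z^t$ of $S^t$ from the first $t$ sketches.

The nodes share the maps $\mathcal A_t$ and average their sketches with some latency $\tau$. On a spanning tree of depth $D$, pipelined summation to the root followed by a broadcast gives $\tau=2D$. Each tree edge then carries $m$ numbers per direction per round. On a complete graph, direct exchange gives $\tau=0$.

> **Algorithm 1: Decentralized training with a linear tracker**
>
> In round $t$, node $i$ does the following.
> 1. Compute $G_i^t$ and submit $\mathcal A_t(U_i^1,\dots,U_i^t)$ for averaging.
> 2. Receive the average sketch of round $t-\tau$ and subtract its own sketch of that round. By linearity, the result is a sketch of $S_i$.
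> 3. Run the decoder to obtain $Z_i^{t-\tau}$, and set $X_i^t=X^0+U_i^t+Z_i^{t-\tau}$.

With exact messages, the error of this algorithm would be
$$
\mathrm{LAT}=\|S_i^t-S_i^{t-\tau}\|_{\rm rms}.
$$
We now describe two trackers, dropping the node index.

**A tracker for any format.** Two points of a path (1), together with the messages since the first point, determine its continuation. The decoder tries every pair of its own past outputs in place of those points.

A *hypothesis in round $t$* is a tuple $h=(a,b,\mu_{a+1},\dots,\mu_t)$ with $-2T<a<b<t$ and $b\ge0$. Its *ancestors* are its truncations to rounds $b+1,\dots,t-1$. Let
$$
\varphi(j)=1+\beta+\dots+\beta^{j-1},\qquad \Phi^s=\sum_{j=a+1}^s\varphi(s-j+1)\,c_j(\mu_j),\qquad \kappa=\frac{\varphi(t-a)}{\varphi(b-a)} .
$$
The prediction of $h$ is
$$
\hat Y(h)=(1-\kappa)Z^a+\kappa(Z^b-\Phi^b)+\Phi^t. \tag{2}
$$

> **Algorithm 2: Tracker for a $B$-bit format**
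>
> Set $\gamma=\varepsilon/100$, $R=\lceil(B+2)/\gamma^2\rceil$ and $m=\lceil12R/\gamma^2\rceil$. The sketch in round $t$ is $A_tS^t$, where $A_t$ is a fresh $m\times pq$ matrix with independent $N(0,1/m)$ entries. The decoder does the following.
> 1. Give each hypothesis the weight $w(h)=2^{-(B+2)(t-a)+R\cdot\mathrm{wins}(h)}$, where $\mathrm{wins}(h)$ counts its ancestors that won.
> 2. Compute $\mathrm{res}(h)=\|A_tS^t-A_t\hat Y(h)\|$.
> 3. Declare that $h$ *wins* if $w\{h':\mathrm{res}(h')\le\mathrm{res}(h)\}\le2^{-R}$.
> 4. Find the smallest $\theta$ with $w\{h:\mathrm{res}(h)\le\theta\}\ge2^{-R-2}$. Draw $h$ from this set in proportion to $w$, and output $Z^t=\hat Y(h)$.

**An efficient tracker for low rank.** Over $2^j$ rounds, a rank-$k$ path moves by a matrix of rank at most $k2^j$. A sketch of that rank can be sent during another $2^j$ rounds. We decompose the target so that every time scale can afford this wait.

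Let $x_{j,l}$ be the mean of $S^t$ on the block $I_{j,l}=((l-1)2^j,\,l2^j]$. Define the coefficients $g_*^t=S^t+S^{t-1}-2S^{t-2}$ and
$$
g_{j,l}=\begin{cases}
3x_{j,l-2}+x_{j,l-3}-2x_{j,l-4}-2x_{j,l-5},& l\text{ even},\\[2pt]
3x_{j,l-2}-\tfrac12x_{j,l-3}-\tfrac12x_{j,l-4}-x_{j,l-5}-x_{j,l-6},& l\text{ odd}.
\end{cases}
$$
With $l_j=\lceil t/2^j\rceil$, Appendix B proves the identity
$$
S^t=g_*^t-g_*^{t-1}+\sum_{j=0}^{J-1}\big(g_{j,l_j}-g_{j,l_j-1}\big)+3x_{J,l_J-2}-2x_{J,l_J-3}. \tag{3}
$$

The *rank-$r$ sketch* of a matrix $M$ is $(M\Omega,\Psi M)$, with independent standard Gaussian matrices $\Omega\in\mathbb R^{q\times(2r+1)}$ and $\Psi\in\mathbb R^{(4r+3)\times p}$. It is decoded as $\hat M=Q(\Psi Q)^\dagger\Psi M$, where $Q$ is an orthonormal basis for the range of $M\Omega$. If $4r+3>d$, we send $M$ itself.

> **Algorithm 3: Tracker for rank-$k$ paths**
>
> Set $J=\lceil\log_2(d/k)\rceil$ and use fresh Gaussian matrices for every sketch.
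> 1. In round $t$, send a rank-$2k$ sketch of $g_*^t$.
> 2. For each $j<J$, send a rank-$5k2^j$ sketch of $g_{j,l}$, spread evenly over $I_{j,l-1}$.
> 3. Send $x_{J,l-2}$ exactly, spread evenly over $I_{J,l-1}$.
> 4. Output the right side of (3), with each coefficient replaced by its decoded sketch.

### 4.1 Properties

**Linearity.** One averaged sketch serves all nodes, although their targets differ. Any update common to all nodes cancels exactly, whatever its rank.

**No tuning.** Neither tracker uses a consensus stepsize, an error threshold or a bound on the updates. The encoder of Algorithm 2 does not even depend on the codebook.

**Memory and computation.** Algorithm 2 enumerates exponentially many hypotheses. Algorithm 3 needs time per round and memory polynomial in $p$ and $q$, independent of $T$. It stores more than PowerGossip does.

## 5 Theoretical analysis

### 5.1 Assumptions and setup

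We count communication in real numbers and assume exact arithmetic and shared randomness. The consensus results need only one assumption on the data.

**(A1) Causal updates.** The updates are square-integrable. Those of round $t$ are arbitrary measurable functions of the earlier models and of external randomness that is independent of the tracker's.

For optimization we take $G_i^t=-\eta\nabla F_i(X_i^{t-1},\xi_i^t)$ and $f=\frac1n\sum_if_i$, and assume the following.

**(A2) Smoothness.** Each $f_i$ is $L$-smooth, and $f(X^0)-\inf f\le F_0$.

**(A3) Bounded variance.** Given the past, the stochastic gradients are independent across nodes, are unbiased for $\nabla f_i$, and have variance at most $\sigma^2$.

### 5.2 Convergence rates

**Compressed consensus.** Our main result compares linear sketches with an arbitrary format.

**Theorem 1.** *Assume (A1). For every $B$-bit format and every $\varepsilon\in(0,1]$, Algorithm 1 with the tracker of Algorithm 2 has sketch size $m=O(B/\varepsilon^4)$ and satisfies*
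$$
\mathrm{Err}\le(1+\varepsilon)\,\mathrm{OPT}_{\rm fmt}+\mathrm{LAT}.
$$

The costs of compression and of the network add. When $\tau=0$, there is no additive term.

**Theorem 2.** *Assume (A1). For every $1\le k\le d$, Algorithm 1 with the polynomial-time tracker of Algorithm 3 has sketch size $m\le(23\lceil\log_2(d/k)\rceil+12)\,k(p+q)$ and satisfies*
$$
\mathrm{Err}\le1000\,\mathrm{OPT}_k+\mathrm{LAT}.
$$

The absolute constants in both theorems are large, and we have not optimized them.

**Lower bounds.** The usual low-rank rules do not obtain a constant ratio, even with a polylogarithmic increase in rank. Consider two nodes, so that $\mathrm{LAT}=0$, and the gossip update
$$
\tilde X_i^t=X_i^{t-1}+G_i^t,\qquad X_i^t=\tilde X_i^t+\tfrac12\,\mathcal C_t(\tilde X_{3-i}^t-\tilde X_i^t). \tag{4}
$$
Let $\mathrm{Err}_0$ be the error of sending nothing. It is at least $\mathrm{OPT}_k$ for every $k$.

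**Theorem 3.** *Let $p=q=d$ and let $d/r$ exceed an absolute constant. In each case below there is a deterministic update sequence on which (4) has the stated error.*

- *(a) If $\mathcal C_t$ is the best rank-$r$ approximation, then $\mathrm{Err}/\mathrm{Err}_0=\Omega((d/r)^{1/2})$.*
- *(b) If $\mathcal C_t(M)$ projects $M$ onto the range of $(MM^\top)^{s-1}M\Omega_t$, with a fresh Gaussian $\Omega_t\in\mathbb R^{d\times r}$, then $\mathrm{Err}/\mathrm{Err}_0=\Omega((d/r)^{1/6})$, uniformly in $s\ge1$.*
- *(c) If $\mathcal C_t$ is a uniformly random rank-$r$ projection, or the rank-one warm-started compressor of PowerGossip with any number of steps, then $\mathrm{Err}>0=\mathrm{OPT}_2$.*

Several restrictions in Theorems 1 and 2 are necessary. Say that a tracker has *ratio $C$* if $\|Z-S\|_{\rm rms}\le C\cdot\mathrm{OPT}$ for every target sequence.

**Proposition 1.**

- *(a) For each $C$ there is a $K$ such that, if $B\ge Km$ and $pq\ge2m$, some $B$-bit format admits no linear tracker of size $m$ and ratio $C$.*
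- *(b) A finite ratio against rank-$k$ paths requires $m\ge k\max(p,q)$.*
- *(c) If (1) is replaced by an arbitrary function of all past messages, then for $B=1$ and $m\le pq/2$ no ratio independent of $T$ is possible.*
- *(d) On a path graph with $n$ divisible by four and $\tau=n$, there are random updates with $\mathrm{OPT}_1=0$ on which every online protocol whose messages travel one edge per round has $\mathrm{Err}\ge\mathrm{LAT}/5>0$.*

Thus, for fixed $\varepsilon$, the sketch size in Theorem 1 has the optimal order. The size in Theorem 2 is optimal up to its logarithm.

**Compressed optimization.** The consensus bounds hold for adaptive updates, so they apply to SGD.

**Theorem 4.** *Assume (A2) and (A3), and let $\eta\le1/L$. Let $(C,\mathrm{OPT})$ be $(1+\varepsilon,\mathrm{OPT}_{\rm fmt})$ for Algorithm 2 and $(1000,\mathrm{OPT}_k)$ for Algorithm 3. Then Algorithm 1 satisfies*
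$$
\frac1{nT}\sum_i\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X_i^t)\|^2\le\frac{4F_0}{\eta T}+\frac{2L\eta\sigma^2}{n}+4L^2(C\cdot\mathrm{OPT}+\mathrm{LAT})^2, \tag{5}
$$
*where OPT and LAT are evaluated on the updates of this run.*

Any schedule of corrections gives an upper bound on OPT, even one that relies on information the nodes do not have. Here is an example.

**Corollary 1.** *Suppose also that $\mathbb E[\nabla F_i(X,\xi)^\top\nabla F_i(X,\xi)]\preceq\Sigma$ for all $i$ and $X$, and put*
$$
H=\frac{(\operatorname{tr}\Sigma^{1/3})^{3/2}}k+\tau\sqrt{\operatorname{tr}\Sigma}.
$$
*With Algorithm 3 and a suitable $\eta$, the left side of (5) is at most $\nu$ after*
$$
T=O\!\left(LF_0\Big(\frac{\sigma^2}{n\nu^2}+\frac H{\nu^{3/2}}+\frac1\nu\Big)\right)\ \text{rounds.}
$$

The tracker does not know $\Sigma$. If $\operatorname{tr}\Sigma^{1/3}$ is bounded, the number of rounds is independent of the dimension even for $k=1$. In the Choco-SGD bound with rank-$k$ compression and spectral gap $\rho$ (Koloskova et al., 2020), the place of $H$ is taken by $d\sqrt{\operatorname{tr}\Sigma}/(k\rho^2)$.

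## 6 Conclusion

For additive formats with momentum, a data-independent linear encoder can come arbitrarily close to the consensus error of clairvoyant compression, up to latency. It needs a constant number of real measurements per bit of the benchmark. For low-rank corrections, a constant ratio is achievable in polynomial time with a logarithmic overhead.

It remains open whether that logarithm can be removed, and whether Theorem 1 holds with $O(B)$ bits in place of real numbers. This work is theoretical, and we make no claim about empirical performance.

## A Tracking any format (Proof of Theorem 1)

In Algorithm 1,
$$
X_i^t-\bar X^t=(Z_i^{t-\tau}-S_i^{t-\tau})-(S_i^t-S_i^{t-\tau}).
$$
Running the decoders through index $T$ for the analysis, we obtain
$$
\mathrm{Err}\le\|Z-S\|_{\rm rms}+\mathrm{LAT}. \tag{6}
$$
It therefore suffices to bound the tracking error of one node. We drop its index and use $\|\cdot\|_{\rm rms}$ for single sequences as well.

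Let $\mathcal F_t$ be generated by all updates through round $t$ and all tracker randomness with index less than $t$. By (A1), $A_t$ and the decoder's random seed in round $t$ are independent of $\mathcal F_t$. The weights and predictions of round $t$ are $\mathcal F_t$-measurable. Put
$$
\alpha=\frac{B+2}R\le\gamma^2,\qquad \Gamma=\frac{1+\gamma}{1-\gamma}.
$$
Note that $R\ge8$ and $2^{-R}\le\gamma^2$.

**Lemma 1 (Total weight).** *In each round, the total weight lies in $[1/16,1]$.*

*Proof.* The new hypotheses, with $b=t-1$, have total weight $\sum_a4^{-(t-a)}\in[1/16,1/12]$. Each hypothesis has $2^B$ extensions to the next round. Together they receive a quarter of its weight, multiplied by $2^R$ if it won. The winners have total weight at most $2^{-R}$. By induction, all extensions together weigh at most $(1+1)/4$. ∎

Let $\mathrm{dist}(h)=\|S^t-\hat Y(h)\|$. Let $Q_t$ be the smallest number with $w\{\mathrm{dist}\le Q_t\}\ge2^{-R-1}$. It is $\mathcal F_t$-measurable, and
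$$
w\{\mathrm{dist}<Q_t\}<2^{-R-1}. \tag{7}
$$
There are finitely many hypotheses, so $Q_t$ and $Z^t$ are square-integrable by induction. Say that $h$ *slips* if $\mathrm{dist}(h)<Q_t/\Gamma$ but $h$ does not win.

**Lemma 2 (Effect of one sketch).** *Given $\mathcal F_t$, each hypothesis slips with probability at most $2^{-6R}$. Moreover,*
$$
\mathbb E\big[\|S^t-Z^t\|^2\mid\mathcal F_t\big]\le(\Gamma^2+2^{-R})\,Q_t^2 .
$$

*Proof.* Condition on $\mathcal F_t$. Write $\mathrm{res}(h)=\zeta(h)\,\mathrm{dist}(h)$, where $\zeta(h)$ is the norm of $A_t$ applied to the unit vector along $S^t-\hat Y(h)$. If this difference is zero, use any fixed unit vector. Each $\zeta(h)$ has the law of $\zeta=\sqrt{\chi_m^2/m}$. By the Chernoff bound, each of the events $\zeta>1+\gamma$ and $\zeta<1-\gamma$ has probability at most $e^{-m\gamma^2/2}\le2^{-8R}$. Also $\mathbb E\zeta^4\le3$ and
$$
\mathbb E\zeta^{-8}=\frac{m^4}{(m-2)(m-4)(m-6)(m-8)}\le16 .
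$$

Suppose $\mathrm{dist}(h)<Q_t/\Gamma$. By Markov's inequality, except with probability $(1+2^{R+1})2^{-8R}\le2^{-6R}$, we have both $\zeta(h)\le1+\gamma$ and $w\{\zeta<1-\gamma\}\le2^{-R-1}$. In that case $\mathrm{res}(h)<(1-\gamma)Q_t$. Every $h'$ with $\mathrm{res}(h')\le\mathrm{res}(h)$ then has $\mathrm{dist}(h')<Q_t$ or $\zeta(h')<1-\gamma$. By (7), these hypotheses weigh at most $2^{-R}$, so $h$ wins.

We turn to the second claim. If $Q_t=0$, then $\theta=0$ and $Z^t=S^t$ almost surely. Otherwise, $\theta>xQ_t$ implies that more than half of the weight of $\{\mathrm{dist}\le Q_t\}$ has $\zeta(h)>x$. Hence $\Pr(\theta>xQ_t)\le2\Pr(\zeta>x)$, and so $\mathbb E\theta^4\le6Q_t^4$.

Let $\hat\zeta$ be the value of $\zeta(h)$ at the drawn hypothesis. Each $h$ is drawn with probability at most $2^{R+2}w(h)$, whatever $A_t$ is. Thus $\mathbb E\psi(\hat\zeta)\le2^{R+2}\,\mathbb E\psi(\zeta)$ for every $\psi\ge0$.

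The error is at most $\theta/\hat\zeta$. This is at most $\Gamma Q_t$ outside the event $\mathcal E=\{\theta>(1+\gamma)Q_t\}\cup\{\hat\zeta<1-\gamma\}$, whose probability is at most $2^{R+3-8R}$. By Hölder's inequality,
$$
\mathbb E[\theta^2\hat\zeta^{-2}1_{\mathcal E}]\le\sqrt6\,Q_t^2\,(2^{R+6})^{1/4}(2^{3-7R})^{1/4}\le2^{-R}Q_t^2 .\qquad∎
$$

The benchmark is chosen in hindsight, so we must control slips uniformly. For $c\ge t$ and a hypothesis $h=(a,b,\dots)$ in round $c$ with $b<t$, let $\mathrm{slips}_t(h)$ count the slips of $h$ and its ancestors in rounds $t,\dots,c$. Define
$$
\Lambda_t=\max_{c,h}\big(\mathrm{slips}_t(h)-\alpha(c-a)\big)_+ .
$$

**Lemma 3 (Slips are uniformly rare).** $\mathbb E[\Lambda_t\mid\mathcal F_t]\le2^{-R}$.

*Proof.* At most $N^22^{BN}$ of these hypotheses have $c-a=N$. Each contributes at most $N$, and contributes only if it has at least $j=\lfloor\alpha N\rfloor+1$ slips. By Lemma 2, successive conditioning and a union bound over the rounds of the slips, this has probability at most $2^N2^{-6Rj}$. Since $6Rj\ge R+5(B+2)N$, the expectation is at most $2^{-R}\sum_{N\ge1}N^32^{-9N}\le2^{-R}$. ∎

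Now fix a realization and any path $Y$ of the format. Put
$$
e_t=\|S^t-Y^t\|,\qquad u_t=\|Z^t-Y^t\|,\qquad v_t=(Q_t/\Gamma-e_t)_+ .
$$
The next lemma is the main step. It shows that large values of $v$ are much rarer than large values of $u$.

**Lemma 4 (Comparison of level sets).** *For every $\lambda>0$,*
$$
\#\{t:v_t>3\lambda\}\le24\alpha\,\#\{t:u_t>\lambda\}+\sum_t\Lambda_t\,1\{Q_t>3\lambda\}.
$$

*Proof.* Let $\mathcal H=\{t\in[1,T]:u_t>\lambda\}$. Call $b\in[0,T]$ *clean* if $|\mathcal H\cap(b-j,b]|<j/2$ for every $j\ge1$. Time $0$ is clean.

At most $2|\mathcal H|$ times are unclean. To see this, take the last unclean time, remove an interval $(b-j,b]$ that witnesses it, and repeat to the left. The removed intervals are disjoint, cover the unclean times, and are at least half filled by $\mathcal H$.

Cut $[1,T]$ after each clean time. This gives blocks $(b,c]$ in which $b$ is clean and $b+1,\dots,c-1$ are unclean. The blocks of length at least two therefore have total length at most $4|\mathcal H|$.

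Fix a block and let $\ell=c-b$. Cleanness with $j=1$ gives $u_b\le\lambda$. Cleanness with $j=2\ell$ gives some $a\in(b-2\ell,b-\ell]$ with $u_a\le\lambda$, where $u_a=0$ if $a\le0$. For $t\in(b,c]$, let $h_t$ be the hypothesis with these $a,b$ and the messages of $Y$.

Solving (1) from time $a$ gives $Y^s=Y^a+\beta\varphi(s-a)V^a+\Phi^s$. Eliminating $\beta V^a$ between $s=b$ and $s=t$ yields
$$
Y^t=(1-\kappa)Y^a+\kappa(Y^b-\Phi^b)+\Phi^t .
$$
Since $\varphi(j)$ is nondecreasing and $\varphi(j)/j$ is nonincreasing, $1\le\kappa\le(t-a)/(b-a)\le2$. Comparing with (2) gives
$$
\mathrm{dist}(h_t)\le e_t+3\lambda .
$$

Call $t$ a *miss* if $v_t>3\lambda$. At a miss, $\mathrm{dist}(h_t)<Q_t/\Gamma$, so $h_t$ either wins or slips. Also $w(h_t)<2^{-R}$ by (7). As $c-a<3\ell$, the definition of the weight gives
$$
\mathrm{wins}(h_t)+1<3\alpha\ell\quad\text{at every miss.} \tag{8}
$$
In particular, a block containing a miss has $\ell\ge2$. Applying (8) at the last miss shows that at most $3\alpha\ell$ misses in the block are wins.

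If $t_0$ is the first miss, then at most $3\alpha\ell+\Lambda_{t_0}$ misses are slips, and $Q_{t_0}\ge v_{t_0}>3\lambda$. The block thus has at most $6\alpha\ell+\Lambda_{t_0}1\{Q_{t_0}>3\lambda\}$ misses. Summing over the blocks that contain a miss proves the lemma. ∎

To finish, multiply Lemma 4 by $18\lambda$ and integrate over $\lambda>0$:
$$
\sum_tv_t^2\le216\,\alpha\sum_tu_t^2+\sum_t\Lambda_tQ_t^2 .
$$
This holds for every path, so we may take the optimal $Y$ in each realization. Then $\|e\|_{\rm rms}$ is this node's optimum.

Let $z_t=\|S^t-Z^t\|$. Lemma 2 gives $\|z\|_{\rm rms}\le(1+4\gamma)\|Q\|_{\rm rms}$. By Lemma 3 and $u_t\le z_t+e_t$,
$$
\|v\|_{\rm rms}\le15\gamma\big(\|z\|_{\rm rms}+\|e\|_{\rm rms}\big)+\gamma\|Q\|_{\rm rms}\le31\gamma\|Q\|_{\rm rms}+15\gamma\|e\|_{\rm rms}.
$$
Finally, $(1-2\gamma)Q_t\le Q_t/\Gamma\le e_t+v_t$. Rearranging gives
$$
\|z\|_{\rm rms}\le\frac{(1+4\gamma)(1+15\gamma)}{1-33\gamma}\,\|e\|_{\rm rms}\le(1+\varepsilon)\|e\|_{\rm rms}.
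$$
Squaring, averaging over the nodes and applying (6) proves Theorem 1. ∎

## B Efficient low-rank tracking (Proof of Theorem 2)

We use one published result. By Theorem 4.3 of Tropp et al. (2017), the rank-$r$ sketch of any fixed real matrix $M$ satisfies
$$
\mathbb E\|M-\hat M\|^2\le4\min_{\operatorname{rank}M'\le r}\|M-M'\|^2. \tag{9}
$$

**Sketch size.** A rank-$r$ sketch has at most $(4r+3)(p+q)$ entries, including when $M$ is sent exactly. Per round, step 1 therefore costs at most $11k(p+q)$ numbers, each level of step 2 at most $23k(p+q)$, and step 3 at most $k(p+q)$. The coefficient $g_{j,l}$ is determined before $I_{j,l-1}$ begins and is first used in $I_{j,l}$. The same holds for $x_{J,l-2}$ at level $J$, so the schedule is causal.

**Lemma 5 (Exact reconstruction).** *Identity (3) holds.*

*Proof.* For $t\in I_{j,l}$, put $P_j^t=3x_{j,l-2}-2x_{j,l-3}$. Then $g_*^t-g_*^{t-1}=S^t-P_0^t$.

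Abbreviate $y_s=x_{j,l-s}$. Subtracting the definitions gives
$$
g_{j,l}-g_{j,l-1}=3y_2-2y_3-\begin{cases}
\tfrac32(y_4+y_5)-(y_6+y_7),& l\text{ even},\\[2pt]
\tfrac32(y_3+y_4)-(y_5+y_6),& l\text{ odd}.
\end{cases}
$$
Since $x_{j+1,s}=(x_{j,2s-1}+x_{j,2s})/2$, this equals $P_j^t-P_{j+1}^t$ in both cases. The sum in (3) telescopes. ∎

The next lemma prevents errors from adding up across the $J$ levels. Write $\|E\|_2^2=\sum_{t\in\mathbb Z}\|E^t\|^2$.

**Lemma 6 (Scales are almost orthogonal).** *For every finitely supported matrix sequence $E$,*
$$
\sum_{j\ge0}\sum_l2^j\|x_{j,l}(E)-x_{j,l+1}(E)\|^2\le49\|E\|_2^2. \tag{10}
$$
*For every finite family of matrices $M_{j,l}$,*
$$
\Big\|\sum_{j,l}M_{j,l}\big(1_{I_{j,l}}-1_{I_{j,l+1}}\big)\Big\|_2^2\le49\sum_{j,l}2^j\|M_{j,l}\|^2. \tag{11}
$$

*Proof.* Let $a_j^2$ be the inner sum in (10), and let $b_j^2=\sum_l2^j\|x_{j,l}-x_{j+1,\lceil l/2\rceil}\|^2$. Block averages are nested orthogonal projections, so $\sum_jb_j^2\le\|E\|_2^2$.

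In each difference $x_{j,l}-x_{j,l+1}$, add and subtract the means of the two parent blocks. The parents differ only for even $l$. The triangle inequality gives $a_j\le2b_j+a_{j+1}/\sqrt2$. Since $a_j\le2\|E\|_2$, iteration yields $a_j\le2\sum_{s\ge0}2^{-s/2}b_{j+s}$. Hence
$$
\|a\|_2\le\frac2{1-2^{-1/2}}\|b\|_2\le7\|E\|_2 .
$$

For (11), the inner product of the sum with $E$ is $\sum_{j,l}2^j\langle M_{j,l},x_{j,l}(E)-x_{j,l+1}(E)\rangle$. Apply the Cauchy–Schwarz inequality and (10). ∎

Let $Y$ be an optimal rank-$k$ path for the realized target. Set $E=S-Y$ on $[1,T]$ and $E=0$ elsewhere. We consider only coefficients used by time $T$.

The coefficient $g_{j,l}(Y)$ combines values of $Y$ at no more than $5\cdot2^j$ consecutive times, with weights that sum to zero. It is therefore a combination of fewer than $5\cdot2^j$ increments, and has rank at most $5k2^j$. Likewise, $g_*^t(Y)$ has rank at most $2k$.

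The Gaussian matrices of a coefficient affect no model until that coefficient is determined. By (A1), they are independent of it. Apply (9) conditionally on the coefficient, and then bound the minimum in each realization using $Y$. The decoding errors $\delta=g-\hat g$ satisfy
$$
\mathbb E\|\delta_{j,l}\|^2\le4\,\mathbb E\|g_{j,l}(E)\|^2,\qquad \mathbb E\|\delta_*^t\|^2\le4\,\mathbb E\|g_*^t(E)\|^2. \tag{12}
$$

Clearly $\|g_*(E)\|_2\le4\|E\|_2$. Each $g_{j,l}$ is a combination of four consecutive differences of block means, with coefficients $(3,4,2,0)$ or $(3,\frac52,2,1)$. Their coordinatewise maxima sum to $10$, so (10) gives
$$
\sum_{j,l}2^j\|g_{j,l}(E)\|^2\le70^2\|E\|_2^2. \tag{13}
$$

By Lemma 5, on $[1,T]$,
$$
S-Z=\sum_t\delta_*^t\big(1_{\{t\}}-1_{\{t+1\}}\big)+\sum_{j,l}\delta_{j,l}\big(1_{I_{j,l}}-1_{I_{j,l+1}}\big).
$$
Combining (11), (12) and (13),
$$
\|S-Z\|_{\rm rms}\le(2\cdot2\cdot4+7\cdot2\cdot70)\|E\|_{\rm rms}\le1000\|E\|_{\rm rms}.
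$$
Theorem 2 follows from (6). ∎

## C Lower bounds (Proofs of Theorem 3 and Proposition 1)

### C.1 Theorem 3

Take $X^0=0$ and $U_1^t=-U_2^t=E^t$. Then $X_2^t=-X_1^t$, and the error of sending nothing is $\|E\|_{\rm rms}$.

For (a) and (b), let $T=\lfloor d/r\rfloor$, and let $\Pi_t$ be the coordinate projector onto $(t-1)r+1,\dots,tr$. Put $M_t=X_1^t-E^t$. If $P_t$ is the left projector that the compressor selects for $M_{t-1}+E^t$, then (4) becomes
$$
M_t=(I-P_t)M_{t-1}-P_tE^t. \tag{14}
$$

**(a)** Take $E^t=(1+t/T)\Pi_t$. By induction, $P_t=\Pi_t$ and $X_1^t=-\sum_{j<t}E^j$. Hence $\mathrm{Err}^2\ge r(T-1)/2$, while $\mathrm{Err}_0^2\le4r$.

**(b)** Take $E^t=\Pi_t$. The matrix $M_t$ is supported on its leading $rt\times rt$ block, and we identify it with that block. The projector $P_t$ has the range of
$$
K=\begin{pmatrix}(M_{t-1}M_{t-1}^\top)^{s-1}M_{t-1}\Omega'\\ \Omega''\end{pmatrix},
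$$
where $\Omega'$ and $\Omega''$ are independent Gaussian blocks and $\Omega''$ is $r\times r$. Split the orthonormal basis $K(K^\top K)^{-1/2}$ into the corresponding blocks $Q'$ and $Q''$. By (14),
$$
M_t^\top M_t=\operatorname{diag}\big(M_{t-1}^\top(I-Q'Q'^\top)M_{t-1},\ Q''Q''^\top\big).
$$
By induction, all singular values of $M_t$ are at most one. Since $\det(I-Q'Q'^\top)=\det(Q'')^2$, we also have
$$
\det(M_t)^2=\det(M_{t-1})^2\left(\frac{\det(\Omega'')^2}{\det(K^\top K)}\right)^2, \tag{15}
$$
where the empty determinant is one.

Let $y_t=\mathbb E\|M_t\|^2/r$. The bound on the singular values gives $\mathbb E\operatorname{tr}K^\top K\le r^2(1+y_{t-1})$. By the AM–GM and Jensen inequalities,
$$
\mathbb E\log\det K^\top K\le r\log\big(r(1+y_{t-1})\big).
$$
The variable $\det(\Omega'')^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Concavity gives $\mathbb E\log(\chi_j^2/j)\ge\mathbb E\log\chi_1^2>-\log4$. Therefore $\mathbb E\log\det(\Omega'')^2\ge r\log(r/4e)$.

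Insert these bounds in (15), and apply AM–GM and Jensen to $M_t$:
$$
rt\log\frac{y_t}t\ \ge\ \mathbb E\log\det(M_t)^2\ \ge\ -2r\sum_{j=0}^{t-1}\log\big(4e(1+y_j)\big).
$$
Let $\bar y=\frac1T\sum_{t\le T}y_t$. For $t\ge T/2$, concavity now gives $y_t\ge t/(4e(1+2\bar y))^2$. Averaging yields $\bar y(1+2\bar y)^2\ge T/(64e^2)$, so $\bar y=\Omega(T^{1/3})$. Finally, $\|X_1^t\|^2\ge\frac12\|M_t\|^2-r$ and $\mathrm{Err}_0^2=r$. Thus $\mathrm{Err}^2/\mathrm{Err}_0^2\ge\bar y/2-1=\Omega(T^{1/3})$.

**(c)** Let $e_1,e_2$ be coordinate vectors and $T\ge2$. Take $G_1^t=e_1e_1^\top$ in every round, and add $e_2e_2^\top$ in round 2. Then $\mathrm{OPT}_2=0$. A random projection leaves an error in round 1 almost surely, and so does PowerGossip with one step. With two or more steps, PowerGossip's vector becomes parallel to $e_1$ in round 1 and stays so. The entry $e_2e_2^\top$ is then never corrected. This is the locking mechanism identified by Xie et al. (2025). ∎

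### C.2 Proposition 1

Let $S^t=0$ for $t<T$, and let $S^T$ be standard Gaussian on an $N$-dimensional subspace. Given $m$ linear measurements, its conditional covariance has trace at least $N-m$. Every linear tracker therefore has expected total squared error at least $N-m$.

**(a)** Take $T=1$ and $N=2m$. For $K$ large enough, a scalar quantizer with $\lfloor K/2\rfloor$ bits has mean squared error below $1/(2C^2)$ on a standard Gaussian. The product codebook has expected squared error below $m/C^2$.

**(b)** Use the matrices supported on $k$ fixed rows or $k$ fixed columns, whichever space is larger. Then $N=k\max(p,q)$ and $\mathrm{OPT}_k=0$.

**(c)** Take $N=2m$. The benchmark receives $T$ bits about $S^T$ and outputs zero until the last round. Its total squared error tends to zero as $T\to\infty$.

**(d)** Give all nodes in the first quarter of the path the update $\pm e_1e_1^\top$, with a common sign drawn independently in each round. Give the other nodes zero. Then $\mathrm{OPT}_1=0$, and round $t$ contributes $\frac3{16}\min(t,n)$ to $T\cdot\mathrm{LAT}^2$. The last quarter cannot know the latest $\min(t,n/2)$ signs. Round $t$ therefore contributes at least $\frac1{64}\min(t,n/2)$ to $T\cdot\mathrm{Err}^2$, so $\mathrm{Err}^2\ge\mathrm{LAT}^2/24$. ∎

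## D Compressed optimization (Proofs of Theorem 4 and Corollary 1)

**Theorem 4.** Under (A2) and (A3), the updates and decoder outputs are square-integrable by induction, so (A1) holds. We use the standard virtual-iterate argument. Let $\bar g^t=\frac1n\sum_i\nabla f_i(X_i^t)$. Smoothness gives
$$
\mathbb Ef(\bar X^{t+1})\le\mathbb Ef(\bar X^t)-\eta\,\mathbb E\langle\nabla f(\bar X^t),\bar g^t\rangle+\frac{L\eta^2}2\Big(\mathbb E\|\bar g^t\|^2+\frac{\sigma^2}n\Big).
$$
Apply $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, the condition $\eta L\le1$, and
$$
\|\nabla f(\bar X^t)-\bar g^t\|^2\le\frac{L^2}n\sum_i\|X_i^t-\bar X^t\|^2 .
$$
Summing over $t$ gives
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar X^t)\|^2\le\frac{2F_0}{\eta T}+\frac{L\eta\sigma^2}n+L^2\,\mathrm{Err}^2 .
$$
Now use $\|\nabla f(X_i^t)\|^2\le2\|\nabla f(\bar X^t)\|^2+2L^2\|X_i^t-\bar X^t\|^2$ and Theorem 1 or 2. ∎

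**Corollary 1.** Let $(\lambda_l,v_l)$ be orthonormal eigenpairs of $\Sigma$ with $\lambda_l>0$. The updates vanish on the kernel of $\Sigma$. Put
$$
\pi_l=\min\{1,\ k\lambda_l^{1/3}/\operatorname{tr}\Sigma^{1/3}\}.
$$
Since $\sum_l\pi_l\le k$, systematic sampling gives a random set of at most $k$ indices with these marginals. Draw such a set in each round, independently of everything else. For each drawn index, reset $Y_i^tv_l$ to $S_i^tv_l$, and leave the other directions unchanged. This defines rank-$k$ paths.

The error in direction $v_l$ is the sum of the last $N_l$ increments of $S_iv_l$. Here $N_l$ is independent of the updates and satisfies $\mathbb EN_l^2\le2/\pi_l^2$, with $N_l=0$ if $\pi_l=1$. Averaged over the nodes, each increment has second moment at most $\eta^2\lambda_l$. By Minkowski's inequality,
$$
\mathrm{OPT}_k^2\le2\eta^2\sum_{l:\,\pi_l<1}\frac{\lambda_l}{\pi_l^2}\le\frac{2\eta^2(\operatorname{tr}\Sigma^{1/3})^3}{k^2},\qquad \mathrm{LAT}\le\eta\tau\sqrt{\operatorname{tr}\Sigma}.
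$$
The last term of (5) is therefore $O(L^2\eta^2H^2)$. Taking $\eta$ to be a small constant times $\min\{1/L,\ n\nu/(L\sigma^2),\ \sqrt\nu/(LH)\}$ gives the stated number of rounds. ∎
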